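# Ghost phases in vector-valued Allen–Cahn MPEC problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control of the $N$-phase Allen–Cahn variational inequality on the Gibbs simplex when the initial state and the targets contain only $k<N$ phases. The uncontrolled flow never creates the remaining phases, and we ask whether an optimal control does. Let $\varepsilon$ be the interface width and $\nu_d,\nu_u$ the weights of tracking and control. If $\nu_u/\nu_d\le\varepsilon^3/(k+1)$, it does not, whatever the data. For $k=2$ the order $\varepsilon^3$ is optimal in every bounded convex or $C^{1,1}$ domain in two or three dimensions: for $C\varepsilon^3\le\nu_u/\nu_d\le c\,\varepsilon$ there are two-phase data for which every optimal control creates a further phase. On an interval this happens for every $k\ge2$ with fixed weights and all small $\varepsilon$, provided $\nu_d/\nu_u$ is large. The targets in these examples oscillate on the scale $\varepsilon$.

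**Key words.** Vector-valued Allen–Cahn system, multi-obstacle potential, MPECs, ghost phases, reduction consistency.

**AMS subject classification.** 49J20, 49J40, 49K20, 35K86, 35R35

## 1 Introduction

Multi-phase field models are used for grain growth, phase separation in alloys and flows of several fluids. A basic requirement is that they do not produce a phase which was absent initially. Such phases are called spurious or ghost phases, and energies and mobilities are designed to exclude them, see [4, 6, 11]. When the model is the constraint of an optimization problem, a second question arises. Can it pay to create a phase which is neither present initially nor asked for?

We study this question for the control problem of Farshbaf-Shaker [7]. It is based on the energy

$$E(y)=\int_\Omega\Big(\frac\varepsilon2|\nabla y|^2-\frac1{2\varepsilon}|y|^2\Big)dx,\qquad y(x)\in G_N:=\{v\in\mathbb R^N: v\ge0,\ v\cdot\mathbf 1=1\}.$$

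**Notations.** We write $\mathbf 1=(1,\dots,1)$, and $e_1,\dots,e_N$ are the vertices of $G_N$. For $m\le N$ we identify $G_m$ with the face spanned by $e_1,\dots,e_m$. Phase $i$ is *present* in $v\in G_N$ if $v_i>0$. The number of present phases is $n(v)$, and

$$b(v):=\frac1{n(v)}\sum_{v_i>0}e_i$$

is the barycenter of the smallest face containing $v$. Balls are denoted by $B_r$, characteristic functions by $\chi$, and generic positive constants by $c,C$. We set $\Omega_T=(0,T)\times\Omega$ and assume throughout:

**(H1)** $\Omega\subset\mathbb R^d$ is a bounded domain, convex or of class $C^{1,1}$, and $T,\varepsilon,\nu_d,\nu_T,\nu_u>0$.

**(H2)** $2\le k<N$, and the data $y_0\in H^1(\Omega)^N$, $y_d\in L^2(\Omega_T)^N$, $y_T\in L^2(\Omega)^N$ take values in $G_k$.

### 1.1 Allen–Cahn MPEC problem with absent phases

The upper level problem is

$$(\mathcal P_N)\qquad\min\ J(y,u)=\frac{\nu_d}2\|y-y_d\|^2_{L^2(\Omega_T)}+\frac{\nu_T}2\|y(T)-y_T\|^2_{L^2(\Omega)}+\frac{\nu_u}{2\varepsilon}\|u\|^2_{L^2(\Omega_T)}$$

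over $u\in L^2(\Omega_T)^N$ with $u\cdot\mathbf 1=0$. The state $y=S(u)$ solves the Allen–Cahn variational inequality, whose complementarity form is

$$\varepsilon\partial_ty-\varepsilon\Delta y-\tfrac1\varepsilon(y+\xi)-u\in\mathbb R\mathbf 1,\qquad y\in G_N,\quad\xi\ge0,\quad\xi\cdot y=0,\tag{1.1}$$

with homogeneous Neumann conditions and $y(0)=y_0$.

By [3] and [7, Lemma 1, Theorems 1 and 2], (1.1) has a unique solution with $y\in H^1(0,T;L^2)\cap L^2(0,T;H^2)$ and $\xi\in L^2$, and $(\mathcal P_N)$ has a minimizer. Gronwall's lemma shows that $S$ is Lipschitz continuous into $C([0,T];L^2)$.

Let $(\mathcal P_k)$ be the same problem with $k$ phases, and let $V_N,V_k$ be the optimal values. We call $k+1,\dots,N$ the *ghost phases* and put

$$s:=y_{k+1}+\dots+y_N.$$

A state is *ghost-free* if $s=0$. We will see that $V_N\le V_k$, and that $V_N<V_k$ holds exactly when no minimizer of $(\mathcal P_N)$ is ghost-free. Our results are as follows.

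- If $\nu_u/\nu_d\le\varepsilon^3/(k+1)$, all minimizers are ghost-free, for every $d$ and $N$ (Theorem 1).
- For $k=2$ and $d\in\{2,3\}$, the order $\varepsilon^3$ cannot be improved in any domain (Theorem 3).
- For $d=1$ and any $k$, ghosts occur for suitable data with fixed weights and all small $\varepsilon$, once $\nu_d/\nu_u$ is large. They can lower the cost by an arbitrarily large factor (Theorem 4).
- If $\varepsilon\le\operatorname{diam}\Omega$, a minimizer of $(\mathcal P_k)$ is always a local minimizer of $(\mathcal P_N)$ (Theorem 2). So no necessary condition for local optimality reveals that a ghost would help.

The examples rest on explicit equilibria in which the ghost is confined to a region of width $O(\varepsilon)$. There it sustains a stationary wave in the other phases, which $k$ phases cannot maintain cheaply.

Earlier work on $(\mathcal P_N)$ and its elastic variant concerns existence, stationarity systems and numerics [2, 7, 8]. To our knowledge the dependence on $N$ has not been studied. Three ideas come from elsewhere. The elimination of the control in Lemma 1 is the simplex version of an observation of Christof and Wachsmuth [5, Section 4] for the scalar elliptic obstacle problem. Identity (2.2) is standard for the Allen–Cahn action, see [10]. Handing an unwanted phase over to the others is the idea behind elimination theorems for partitions of least perimeter, see [9].

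In Section 2 we eliminate the control. Section 3 contains the exclusion results. Section 4 treats dimensions two and three. Section 5 treats intervals and extends the examples to cylinders and to targets made of pure phases.

## 2 Lower level problem: the control of least norm

From now on we measure length in units of $\varepsilon$ and time in units of $\varepsilon^2$, and we replace $u$ by $\varepsilon u$. Put

$$D=\Omega/\varepsilon,\qquad\tau=T/\varepsilon^2,\qquad D_\tau=(0,\tau)\times D,\qquad\mu=\frac{\varepsilon^3\nu_d}{\nu_u},\qquad\mu_T=\frac{\varepsilon\nu_T}{\nu_u}.$$

Then (1.1) holds with $\varepsilon=1$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(D)$, and $\|\cdot\|_\tau$ for the norm of $L^2(D_\tau)$. Theorems are stated in the original variables.

Let $\mathcal Y_m$ be the set of $G_m$-valued $y\in H^1(0,\tau;L^2)\cap L^2(0,\tau;H^2)$ with homogeneous Neumann conditions and $y(0)=y_0$. Define

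$$\mathcal Ly=\partial_ty-\Delta y-y,\qquad f(y)=\Delta y+y-b(y),\qquad U(y)=\partial_ty-f(y)=\mathcal Ly+b(y),$$

and $\mathcal E(v)=\|\nabla v\|^2-\|v\|^2$.

**Lemma 1.** *Let $y\in\mathcal Y_N$. Then $U(y)$ is an admissible control and $S(U(y))=y$. Every control $u$ with $S(u)=y$ satisfies $|u|^2=|U(y)|^2+|u-U(y)|^2$ a.e. Moreover,*

$$|U(y)|^2=|\mathcal Ly|^2-\frac1{n(y)}\quad\text{a.e.},\tag{2.1}$$

$$\int_0^t\|U(y)\|^2=\int_0^t\big(\|\partial_ty\|^2+\|f(y)\|^2\big)+\mathcal E(y(t))-\mathcal E(y_0)\quad\text{for }0\le t\le\tau.\tag{2.2}$$

*Proof.* By Stampacchia's lemma, $\partial_ty_i$, $\nabla y_i$ and $\nabla^2y_i$ vanish a.e. on $\{y_i=0\}$. So $\mathcal Ly$, $\partial_ty$ and $U(y)$ vanish in the absent components. Their components sum to $-1$, $0$ and $0$ respectively. Hence $\mathcal Ly\cdot b(y)=-1/n(y)$, which gives (2.1), and $\partial_ty\cdot b(y)=0$, which gives (2.2).

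With $\xi=\mathbf 1/n(y)-b(y)$, the triple $(y,U(y),\xi)$ satisfies (1.1). If $(y,u,\xi')$ also does, then $u-U(y)\in-\xi'-b(y)+\mathbb R\mathbf 1$. This vector has equal entries in the present components, so it is orthogonal to $U(y)$. □

Consequently, for $m\in\{k,N\}$,

$$V_m=\tfrac12\nu_u\varepsilon^{d-1}\min_{\mathcal Y_m}\mathcal F,\qquad\mathcal F(y):=\|U(y)\|_\tau^2+\mu\|y-y_d\|_\tau^2+\mu_T\|y(\tau)-y_T\|^2,$$

and minimizers satisfy $u=U(y)$. The functional $\mathcal F$ does not depend on $m$, and $\mathcal Y_k\subset\mathcal Y_N$. This proves the claims about $V_N$ and $V_k$ in Section 1.1.

The uncontrolled $k$-phase solution has $U(y)=0$, so it is also the uncontrolled $N$-phase solution. Thus ghosts never appear without control.

## 3 Upper level problem: exclusion of ghost phases

We merge each ghost into one of the first $k$ phases and average over all ways of doing so.

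**Proposition 1.** *For every $y\in\mathcal Y_N$ there is $\tilde y\in\mathcal Y_k$ with*

$$k\big(\mathcal F(y)-\mathcal F(\tilde y)\big)\ge\int_{D_\tau}\Big(|\partial_ts|^2+|\Delta s+s|^2+\mu s^2-2s+\frac{\chi_{\{0<s<1\}}}{k+1}\Big).\tag{3.1}$$

*Proof.* For a map $\alpha:\{k+1,\dots,N\}\to\{1,\dots,k\}$ put

$$\Pi_\alpha v=\sum_{i\le k}v_ie_i+\sum_{i>k}v_ie_{\alpha(i)}.$$

This linear map fixes the data, and $\Pi_\alpha y\in\mathcal Y_k$. Let $\langle\cdot\rangle$ denote the average over all $\alpha$.

*1. Step: Quadratic terms.* For $v\in\mathbb R^N$ and $\bar v=\sum_{i>k}v_i$, expanding the square gives

$$k\big(|v|^2-\langle|\Pi_\alpha v|^2\rangle\big)=\bar v^2+\sum_{i>k}v_i^2-2\bar v\,(v\cdot\mathbf 1)\ge\bar v^2-2\bar v\,(v\cdot\mathbf 1).$$

For $v=y-y_d$, $v=y(\tau)-y_T$ and $v=\mathcal Ly$, the right-hand side equals $s^2$, $s(\tau)^2$ and $(\mathcal Ls)^2+2\mathcal Ls$ respectively. Since $s(0)=0$,

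$$\int_{D_\tau}\big((\mathcal Ls)^2+2\mathcal Ls\big)=\int_{D_\tau}\big(|\partial_ts|^2+|\Delta s+s|^2-2s\big)+\int_D\big(|\nabla s|^2+2s-s^2\big)(\tau).$$

The last integral is nonnegative because $0\le s\le1$.

*2. Step: Counting term.* We always have $n(\Pi_\alpha y)\le n(y)$. Consider a point with $0<s<1$. Choose a present ghost $i$, fix $\alpha$ on all other ghosts, and merge those. Then $m$ of the first $k$ phases are present, where $1\le m\le k$ and $m+1\le n(y)$. The average of $1/n(\Pi_\alpha y)$ over $\alpha(i)$ is

$$\frac mk\cdot\frac1m+\Big(1-\frac mk\Big)\frac1{m+1}=\frac1{m+1}+\frac1{k(m+1)}\ge\frac1{n(y)}+\frac1{k(k+1)}.$$

By (2.1), the two steps prove (3.1) with $\langle\mathcal F(\Pi_\alpha y)\rangle$ in place of $\mathcal F(\tilde y)$. It remains to choose the best $\alpha$. □

**Theorem 1.** *Let (H1), (H2) hold and*

$$\frac{\varepsilon^3\nu_d}{\nu_u}+\frac{\pi^2\varepsilon^4}{4T^2}\ge k+1.$$

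*Then every minimizer of $(\mathcal P_N)$ is ghost-free.*

*Proof.* Since $s(0)=0$, we have $\|\partial_ts\|_\tau^2\ge\frac{\pi^2}{4\tau^2}\|s\|_\tau^2$. So the right-hand side of (3.1) is at least

$$(k+1)\int_{\{0<s<1\}}\Big(s-\frac1{k+1}\Big)^2+(k-1)\,|\{s=1\}|.$$

At a minimizer this must vanish, so $s\in\{0,\frac1{k+1}\}$ a.e. As $s\in H^1(D_\tau)$ and $s(0)=0$, we get $s=0$. □

For arbitrary weights, a ghost is useful only above a minimal size.

**Theorem 2.** *Let (H1), (H2) hold and $\varepsilon\le\operatorname{diam}\Omega$. There is $c_0>0$, depending only on $k$ and on $\Omega$ up to dilations, with the following properties.*

*(a) A minimizer of $(\mathcal P_N)$ which is not ghost-free satisfies $\max_t\|s(t)\|^2_{L^2(\Omega)}>c_0\varepsilon^d$.*

*(b) Every minimizer of $(\mathcal P_k)$, extended by zero components, is a local minimizer of $(\mathcal P_N)$ with respect to the $L^2$-norm of the control.*

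*(c) If $k(\nu_dT+\nu_T)|\Omega|<c_0\nu_u\varepsilon^{d-1}$, every minimizer of $(\mathcal P_N)$ is ghost-free.*

*Proof.* Let $q=2+4/d$. Since $\operatorname{diam}D\ge1$, the Gagliardo–Nirenberg inequality

$$\|w\|_{L^q(D)}^q\le C\|w\|^{4/d}\|w\|_{H^1(D)}^2\tag{3.2}$$

holds with a constant depending only on the shape of $D$.

*1. Step: Small ghosts.* Let $y\in\mathcal Y_N$ with $\max_t\|s(t)\|^2\le c_0$, and put

$$\Theta(t)=\|\Delta s+s\|^2+|\{0<s(t)<1\}|.$$

As $\Delta s+s=1$ a.e. on $\{s=1\}$, we have $\|s\|^2\le\Theta$. Hence $\|s\|_{H^1}^2=2\|s\|^2-(s,\Delta s+s)\le3\Theta$. On $[0,1]$ we have

$$2s\le\frac{\chi_{\{0<s<1\}}}{2(k+1)}+Cs^q.$$

By (3.2), the right-hand side of (3.1) is therefore at least

$$\Big(\frac1{2(k+1)}-Cc_0^{2/d}\Big)\int_0^\tau\Theta.$$

For small $c_0$ this is nonnegative, and positive unless $s=0$. This proves (a). It also shows $\mathcal F(y)\ge\min_{\mathcal Y_k}\mathcal F$, so (b) follows from Lemma 1 and the continuity of $S$.

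*2. Step: Cost of a large ghost.* Summing the ghost components of $U=U(y)$ gives

$$\mathcal Ls+\sum_{i>k}b_i(y)=-\sum_{i\le k}U_i\le\sqrt k\,|U|.$$

On $\{s>0\}$ we have $\sum_{i>k}b_i(y)\ge\frac1{k+1}$. We multiply by $s$ and use $\frac s{k+1}-s^2\ge2s^2-Cs^q$ to get

$$\frac12\frac d{dt}\|s\|^2+\|s\|_{H^1}^2\le C\|s\|_{L^q}^q+\frac k4\|U\|^2.$$

Decrease $c_0$ so that, by (3.2), $C\|s\|_{L^q}^q\le\|s\|_{H^1}^2$ whenever $\|s\|^2\le c_0$. If $\|s(t)\|^2$ reaches $c_0$, integration up to the first such time gives $\|U\|_\tau^2\ge2c_0/k$.

On the other hand $\operatorname{diam}G_N=\sqrt2$, so comparison with $u=0$ gives

$$\min_{\mathcal Y_N}\mathcal F\le2(\mu\tau+\mu_T)|D|=2\varepsilon^{1-d}(\nu_dT+\nu_T)|\Omega|/\nu_u.$$

Together with (a), this proves (c). □

## 4 Ghost phases in two and three dimensions

In this section $k=2$ and $d\in\{2,3\}$. A $G_2$-valued function has the form $v=(\frac{1+\phi}2,\frac{1-\phi}2)$ with $|\phi|\le1$, and

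$$2|f(v)|^2=g(\phi)^2,\qquad g(\phi):=(\Delta\phi+\phi)\chi_{\{|\phi|<1\}}.$$

### 4.1 Radial equilibria with a confined third phase

Write $r=|x|$. For $\rho\ge0$ let $Z_\rho=1$ for $r\le\rho$, and for $r>\rho$ let

$$Z_\rho=\frac{\pi\rho}2\big(Y_0'(\rho)J_0(r)-J_0'(\rho)Y_0(r)\big)\quad(d=2),\qquad Z_\rho=\frac{\rho\cos(r-\rho)+\sin(r-\rho)}r\quad(d=3).$$

Here $J_0,Y_0$ are the Bessel functions, and $Z_0=J_0$ for $d=2$. Then $Z_\rho\in C^{1,1}(\mathbb R^d)$ and

$$\Delta Z_\rho+Z_\rho=\chi_{B_\rho}.$$

The formulas show that $\rho\mapsto Z_\rho$ is continuous in the supremum norm. They also show that $Z_\rho$ and its derivatives decay like $r^{-(d-1)/2}$, uniformly for bounded $\rho$. Since $Z_\rho^2+(Z_\rho')^2$ is strictly decreasing for $r>\rho$, we have $|Z_\rho|<1$ there.

**Lemma 2.** *There are $h_0,r_0,c,C>0$ such that for every $h\in(0,h_0]$ there is a radial $v^*\in H^2_{\rm loc}(\mathbb R^d;G_3)$ with $f(v^*)=0$ and the following properties. Put $\Phi=v_1^*-v_2^*$ and $\sigma=\Delta\Phi+\Phi$. Then $v_3^*$ and $\sigma$ vanish outside $B_{r_0}$, and*

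$$\int\sigma Z_0\ge ch,\qquad|\Phi|\le Ch,\qquad|\Phi|+|\nabla\Phi|+|\nabla^2\Phi|\le Ch\,r^{-(d-1)/2}\ \text{ for }r\ge r_0.\tag{4.1}$$

*Proof. 1. Step: Choice of the core radius.* Let $\rho_1<\rho_2$ be the first two zeros of $Z_0$. We claim that

$$\min Z_0>-\tfrac12>\min Z_{\rho_1}.$$

For $d=3$ we have $Z_0\ge-1/\pi$, $\rho_1=\pi$, $Z_\pi(2\pi)=-\frac12$ and $Z_\pi'(2\pi)\ne0$. For $d=2$, the Wronskian $J_0Y_0'-J_0'Y_0=2/(\pi r)$ and [1, Table 9.5] give

$$\min J_0=-0.40\ldots,\qquad Z_{\rho_1}(\rho_2)=\frac{\rho_1J_0'(\rho_1)}{\rho_2J_0'(\rho_2)}=-0.66\ldots$$

So there are $0<\rho_-<\rho_+<\rho_1$ with $\min Z_{\rho_-}>-\frac12>\min Z_{\rho_+}$. Consider

$$\tilde s=\tfrac13+\tfrac12Z_\rho+\tfrac16Z_{\rho+h}.$$

For small $h$, the intermediate value theorem yields $\rho\in[\rho_-,\rho_+]$ with $\min\tilde s=0$. Let $r_h$ be the first zero of $\tilde s$. Then $\tilde s'(r_h)=0$, and $\rho+h<r_h\le r_0$ with $r_0$ independent of $h$. Define

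$$s^*=\tilde s\,\chi_{B_{r_h}},\qquad\Phi=\tfrac12(Z_{\rho+h}-Z_\rho),\qquad v^*=\Big(\frac{1-s^*+\Phi}2,\ \frac{1-s^*-\Phi}2,\ s^*\Big).$$

Then $v^*\in C^{1,1}$ and $\sigma=\frac12\chi_{\{\rho<r<\rho+h\}}$. The first estimate in (4.1) follows because $Z_0\ge c$ on this shell.

*2. Step: Signs.* Let $K(\cdot,r')$ solve the radial equation $\Delta K+K=0$ with $K=0$ and $\partial_rK=1$ at $r=r'$. For $r\ge\rho$,

$$\Phi(r)=\frac12\int_\rho^{\min(r,\rho+h)}K(r,r')\,dr'.$$

This gives the other estimates in (4.1). It also gives $\Phi>0$ on $(\rho,\rho+\delta]$ for some $\delta>0$ independent of $h$.

On $B_{r_h}$ we have $v_2^*=\frac13(1-Z_{\rho+h})$ and $v_1^*=v_2^*+\Phi$. For small $h$ we have $v_2^*\ge c>|\Phi|$ on $[\rho+\delta,r_h]$, and $v_{1,2}^*=(1\pm\Phi)/2>0$ outside $B_{r_h}$. Hence $v_1^*$, $v_2^*$, $v_3^*$ are nonnegative, and they are positive exactly for $r>\rho$, $r>\rho+h$ and $r<r_h$ respectively.

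*3. Step: Equation.* On the four regions separated by the radii $\rho$, $\rho+h$ and $r_h$, the vector $\Delta v^*+v^*$ equals

$$(0,0,1),\qquad(\tfrac12,0,\tfrac12),\qquad(\tfrac13,\tfrac13,\tfrac13),\qquad(\tfrac12,\tfrac12,0).$$

By Step 2 this is $b(v^*)$. □

### 4.2 Two-phase states of bounded mass

With two phases, a source such as $\sigma$ can come only from the control or from the contact set $\{|\phi|=1\}$. The next lemma excludes the second possibility.

**Lemma 3.** *For every $A>0$ there are $\rho,\delta>0$ such that the following holds. If $\phi\in H^2(B_\rho)$, $|\phi|\le1$, $\|\phi\|_{L^2(B_\rho)}\le A$ and $\|g(\phi)\|_{L^2(B_\rho)}\le\delta$, then $|\phi(0)|<1$.*

*Proof.* Otherwise there are such functions $\phi_j$ on $B_j$ with $\|g(\phi_j)\|_{L^2}\to0$ and $|\phi_j(0)|=1$. The functions

$$\Delta\phi_j=g(\phi_j)-\phi_j\chi_{\{|\phi_j|<1\}}$$

are bounded in $L^2$. Since $d\le3$, a subsequence of $\phi_j$ converges weakly in $H^2_{\rm loc}$ and locally uniformly to some $\phi\in H^2(\mathbb R^d)$ with $|\phi(0)|=1$.

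On the open set $\{|\phi|<1\}$ we have $\Delta\phi+\phi=0$. On its complement, $\nabla\phi$ and $\Delta\phi$ vanish a.e. Therefore

$$\int|\nabla\phi|^2=-\int\phi\Delta\phi\le\int\phi^2,\qquad(\Delta\phi+\phi)\,x\cdot\nabla\phi=0\ \text{ a.e.}$$

Integrating the second relation against cut-off functions at scales tending to infinity gives Pohozaev's identity

$$d\int\phi^2=(d-2)\int|\nabla\phi|^2.$$

Hence $\phi=0$, a contradiction. □

### 4.3 Comparison of the optimal values

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let (H1) hold, $d\in\{2,3\}$, $k=2$ and $N\ge3$. Suppose that $\Omega$ contains a ball of radius $r_\Omega$ and*

$$C_0\,\varepsilon^3\le\frac{\nu_u}{\nu_d}\le\frac\varepsilon{C_0}\min\{T,r_\Omega^2\}.$$

*Let $y_0=y_T=\frac12(e_1+e_2)$. Then there is a time-independent $G_2$-valued target $y_d$ for which $V_N<V_2$. In particular, no minimizer of $(\mathcal P_N)$ is ghost-free.*

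*Proof.* Put $R=\mu^{-1/2}$. The assumption gives $R^2\ge C_0$ and $\mu\tau\ge C_0$. After a translation it also gives $B_{3R}\subset D$, provided $C_0\ge9$.

We use Lemma 2 with $h=\sqrt{M/R}$. The number $M\ge1$ is fixed at the end, and $C_0$ is then chosen large in terms of $M$. In particular we may assume that $h$ is small and $R>r_0$. The constants $c,C,c_1$ below do not depend on $M$ or $R$.

*1. Step: The target.* Let $p\in C_c^\infty(B_2;[0,1])$ equal $1$ on $B_1$, and put $p_R=p(\cdot/R)$. Define

$$\bar\phi=p_R\Phi,\qquad\bar g=2\nabla p_R\cdot\nabla\Phi+\Phi\Delta p_R,\qquad W=\bar\phi+\mu^{-1}(\Delta+1)\bar g.$$

Then $(\Delta+1)\bar\phi=\bar g+\sigma$, and $\bar g$ is smooth with support in $B_{2R}\setminus B_R$. As $\Delta\Phi+\Phi=0$ there,

$$(\Delta+1)\bar g=4\nabla^2p_R:\nabla^2\Phi+4\nabla\Delta p_R\cdot\nabla\Phi+\Phi\,\Delta^2p_R.$$

So (4.1) gives

$$|W|\le Ch\le1,\qquad\|\bar\phi\|^2+\|W\|^2\le Ch^2R=CM,\qquad\|\bar g\|^2\le Ch^2/R=CM\mu.$$

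We take $y_d=(\frac{1+W}2,\frac{1-W}2)$ and put

$$I(\phi)=\|g(\phi)\|^2+\mu\|\phi-W\|^2,\qquad\bar I=\|\bar g\|^2+\mu\|\bar\phi-W\|^2\le CM\mu.$$

*2. Step: A static lower bound.* We claim that, for some $c_1\in(0,1]$,

$$I(\phi)\ge I_1:=\bar I+c_1M\mu\qquad\text{for all }\phi\in H^2(D)\text{ with }|\phi|\le1.\tag{4.2}$$

We may assume $I(\phi)\le\bar I+M\mu$. Then $\|\phi\|^2\le CM$ and $\|g(\phi)\|^2\le CM/R^2$. For $R$ large in terms of $M$, Lemma 3 applies around every point of $B_{2R}$, so $|\phi|<1$ there. With $z=\phi-\bar\phi$ and $g=g(\phi)$ we obtain

$$g-\bar g=(\Delta+1)z+\sigma\quad\text{in }B_{2R}.\tag{4.3}$$

Since $\sigma\bar g=0$, testing (4.3) with $\bar g$ gives $(g-\bar g,\bar g)=\mu(z,W-\bar\phi)$. The cross terms in $I(\phi)$ therefore cancel, and

$$I(\phi)=\bar I+\|g-\bar g\|^2+\mu\|z\|^2.$$

Next test (4.3) with $\zeta=p_RZ_0$, which satisfies $\|\zeta\|^2\le CR$ and $\|(\Delta+1)\zeta\|^2\le C/R$. By (4.1),

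$$ch\le\int\sigma Z_0=(g-\bar g,\zeta)-(z,(\Delta+1)\zeta)\le C\sqrt{R\,\big(I(\phi)-\bar I\big)}.$$

As $h^2/R=M\mu$, this proves (4.2).

*3. Step: Two phases.* Let $y\in\mathcal Y_2$ and $\phi=y_1-y_2$. By (2.2), for every $t\in[0,\tau]$,

$$2\mathcal F(y)\ge\int_0^t\|g(\phi)\|^2+\mu\int_0^\tau\|\phi-W\|^2-\|\phi(t)\|^2.$$

Let $t$ be the last time with $\mu\|\phi(t)-W\|^2\le I_1$, and let $t=0$ if there is none. In both cases $\|\phi(t)\|^2\le CM$. Using (4.2) before time $t$ and the choice of $t$ afterwards, we get

$$2\mathcal F(y)\ge\tau I_1-CM.\tag{4.4}$$

*4. Step: Three phases.* Put

$$\bar v=\Big(\frac{1-v_3^*+\bar\phi}2,\ \frac{1-v_3^*-\bar\phi}2,\ v_3^*\Big),\qquad y=(1-\vartheta)y_0+\vartheta\bar v,\qquad\vartheta(t)=\min\{t,1,\tau-t\}.$$

We have $\bar v=v^*$ in $B_R$ and $\bar v=y_0$ outside $B_{2R}$. Hence $y\in\mathcal Y_3$ and $y(\tau)=y_T$. For $1<t<\tau-1$,

$$2|U(y)|^2=\bar g^2,\qquad2|y-y_d|^2=(\bar\phi-W)^2+3(v_3^*)^2.$$

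At the remaining times, $|U(y)|\le C$ in $B_{r_0}$, because $|\Delta v^*|=|v^*-b(v^*)|\le\sqrt2$. Outside $B_{r_0}$ we have $2|U(y)|^2=(\vartheta'\bar\phi-\vartheta\bar g)^2$. So these times contribute at most $CM$ to $\mathcal F$, and

$$2\mathcal F(y)\le\tau(\bar I+C\mu)+CM.\tag{4.5}$$

By (4.4) and (4.5),

$$2\Big(\min_{\mathcal Y_2}\mathcal F-\min_{\mathcal Y_N}\mathcal F\Big)\ge\mu\tau(c_1M-C)-CM.$$

Fix $M$ with $c_1M\ge2C$. The right-hand side is then positive once $C_0$ is large. □

For fixed $\Omega$ and $T$, the range in Theorem 3 is nonempty for all small $\varepsilon$. So for $k=2$ and $d\in\{2,3\}$ the condition $\nu_u/\nu_d\le\varepsilon^3/3$ from Theorem 1 is optimal up to a constant factor.

## 5 Ghost phases for fixed weights

### 5.1 Intervals

Here the task is to keep a periodic pattern in place. A ghost layer at each end point turns this pattern into an exact equilibrium.

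**Theorem 4.** *Let $\Omega=(0,L)$ and $2\le k<N$. There are $c,C>0$ depending only on $k$ such that, for $\varepsilon\le c\min\{L,T/L\}$, there is a smooth $G_k$-valued function $W$ with the following property. For $y_0=y_d=y_T=W$ and all weights,*

$$V_N\le C(\nu_u+\varepsilon\nu_dT+\varepsilon\nu_T),\qquad V_k\ge c\min\Big\{\frac{\nu_uT}{\varepsilon L},\ \frac{\nu_dT^2L}{T+L^2}\Big\}.$$

*In particular, for fixed weights, $T$ and $L$,*

$$\liminf_{\varepsilon\downarrow0}\frac{V_k}{V_N}\ge\frac cC\,\frac{\nu_d}{\nu_u}\,\frac{T^2L}{T+L^2}.$$

*If the right-hand side exceeds $1$, then for all small $\varepsilon$ no minimizer of $(\mathcal P_N)$ is ghost-free.*

*Proof.* Let $\ell=L/\varepsilon$, so that $D=(0,\ell)$. By assumption $\ell$ and $\tau/\ell$ are as large as we need.

*1. Step: An exchange of two phases.* Choose $\theta\in[\frac\pi4,\frac{3\pi}4]$ with $2\theta+\ell\in\pi\mathbb Z$. With $\gamma=\frac{k-1}{k+1}$, define $a>0$ and $\beta\in(0,\frac\pi2)$ by

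$$a\,\mathrm e^{\mathrm i\theta/2}=\cos\beta+\mathrm i\gamma\sin\beta.$$

Then $a^{-2}=\cos^2\frac\theta2+\gamma^{-2}\sin^2\frac\theta2$, so $\gamma\le a\le a_*$ for some $a_*=a_*(k)<1$. Put $\bar e=(e_1+\dots+e_{k-1})/(k-1)$ and

$$w_j(x)=\tfrac1k\big[(1-a\cos x)e_j+(k-1+a\cos x)\bar e\big],\qquad j\in\{k,k+1\}.$$

Each $w_j$ has $k$ components which are at least $(1-a_*)/k$, and $f(w_j)=0$.

Define $P(x)=w_{k+1}(x-\theta/2)$ for $x\le-\beta$ and $P(x)=w_k(x+\theta/2)$ for $x\ge\beta$. For $|x|<\beta$ define

$$P(x)=\frac{(1-\cos(x+\beta))\,e_k+(1-\cos(x-\beta))\,e_{k+1}+(k-1+2\cos\beta\cos x)\,\bar e}{k+1}.$$

On this interval all $k+1$ phases are present and $P''+P=b(P)$.

At $x=\beta$ the component $P_{k+1}$ and its derivative vanish. Moreover,

$$1-a\cos(\beta+\tfrac\theta2)=\frac{2k}{k+1}\sin^2\beta,\qquad a\sin(\beta+\tfrac\theta2)=\frac k{k+1}\sin2\beta,$$

so $P_k$ and $P_k'$ are continuous at $\beta$. The other components are determined by $P\cdot\mathbf 1=1$. The point $-\beta$ is symmetric. Hence $P\in C^{1,1}(\mathbb R;G_{k+1})$ and $f(P)=0$. Also $P'(\theta/2-j\pi)=0$ for $j=1,2$.

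Now set $W(x)=w_k(x+\theta)$, and choose $j\in\{1,2\}$ with $2\theta+\ell\equiv j\pi\pmod{2\pi}$. Define

$$v^*(x)=P(x+\tfrac\theta2-2\pi)\ \text{ for }x\le\tfrac\ell2,\qquad v^*(x)=P(\ell-x+\tfrac\theta2-j\pi)\ \text{ for }x\ge\tfrac\ell2.$$

Both expressions equal $W$ on $[3\pi,\ell-3\pi]$. Thus $v^*\in H^2(D;G_{k+1})$ satisfies $f(v^*)=0$ and the Neumann conditions.

*2. Step: Upper bound.* Let $\eta(r)=\frac13\max(1-r,0)^3$ and

$$\psi(t,x)=x+\sqrt t\,\eta\Big(\frac x{\sqrt t}\Big)-\sqrt t\,\eta\Big(\frac{\ell-x}{\sqrt t}\Big).$$

Put $y=(1-t)W(\psi)+tv^*$ for $t\le1$, and $y=v^*$ for $t\ge1$.

The derivative $\partial_x\psi$ is bounded and vanishes at both end points. The functions $\partial_t\psi$ and $\partial_x^2\psi$ are $O(t^{-1/2})$ and are supported in a set of length $2\sqrt t$. Hence $y\in\mathcal Y_{k+1}$.

The control $U(y)$ vanishes unless $t<1$ and $x\notin[3\pi,\ell-3\pi]$, and $\|U(y)\|_\tau^2\le C$. Since $y=W$ on $[3\pi,\ell-3\pi]$, we get $\mathcal F(y)\le C(1+\mu\tau+\mu_T)$. This is the bound for $V_N$.

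*3. Step: Rigidity with $k$ phases.* We claim that there is $\kappa=\kappa(k)\in(0,1)$ with

$$\ell^{-1}\|v-W\|^2+\ell\,\|f(v)\|^2\ge\kappa\qquad\text{for all }v\in H^2(D;G_k)\text{ with }v'(0)=0.\tag{5.1}$$

Suppose that (5.1) fails, and put $z=v-W$ and $H=(|z|^2+|z'|^2)^{1/2}$. There is an interval of length one on which $\int|z|^2\le2\kappa$. On it,

$$z''=f(v)-z+b(v)-b(W)$$

is bounded in $L^2$. By interpolation, $H\le C\kappa^{1/4}$ at some point.

Let $\delta=\min\{1-a_*,\gamma/2\}/k$. Wherever $H<\delta$, all $k$ phases are present in $v$. There $z''+z=f(v)$, and so $|H'|\le|f(v)|$. Since $\|f(v)\|_{L^1}\le\sqrt\kappa$, a continuity argument gives $H<\delta$ on all of $[0,\ell]$, provided $C\kappa^{1/4}+\sqrt\kappa<\delta$. But

$$H(0)\ge|W'(0)|\ge\frac{a\sin\theta}k\ge\delta,$$

a contradiction.

*4. Step: Lower bound.* Let $y\in\mathcal Y_k$, and put $z=y-W$, $A=\|U(y)\|_\tau^2$ and $B=\|z\|_\tau^2$. We have $(W''+W)\cdot z=0$ and $|W'\cdot z|\le1$. Hence

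$$\mathcal E(y(t))-\mathcal E(W)=\mathcal E(z(t))+2\big[W'\cdot z(t)\big]_0^\ell\ge-\|z(t)\|^2-4.$$

Choose $t\in[\tau/2,\tau]$ with $\|z(t)\|^2\le2B/\tau$. Integrating (5.1) over $(0,t)$ and using (2.2), we find

$$\frac{\kappa\tau}2\le\frac B\ell+\ell\Big(A+\frac{2B}\tau+4\Big).$$

For $\tau\ge16\ell/\kappa$ this yields

$$\mathcal F(y)\ge A+\mu B\ge\frac\kappa4\min\Big\{\frac\tau\ell,\ \frac{\mu\tau^2\ell}{\tau+2\ell^2}\Big\},$$

which is the bound for $V_k$. □

For $d=1$, the condition in Theorem 2(c) does not involve $\varepsilon$. So if $T\ge L^2$ and $\nu_T\le\nu_dT$, then for small $\varepsilon$ ghosts are impossible when $\nu_u\ge C\nu_dTL$, and they occur for suitable data when $\nu_u\le c\,\nu_dTL$.

### 5.2 Pure targets and cylinders

**Corollary 1.** *If $V_N<V_k$ for time-independent targets, then, with the same $y_0$, this also holds for some time-independent targets with values in $\{e_1,\dots,e_k\}$.*

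*Proof.* Choose vertex-valued $y_d^j\rightharpoonup y_d$ and $y_T^j\rightharpoonup y_T$ weakly in $L^2(D)$. Up to a constant independent of $y$, the functional $\mathcal F$ changes by

$$-2\mu\int_0^\tau(y,y_d^j-y_d)-2\mu_T\big(y(\tau),y_T^j-y_T\big).$$

All minimizers of these problems have uniformly bounded controls. By (2.2) and the Arzelà–Ascoli theorem they lie in a compact subset of $C([0,\tau];L^2)$. On this set the perturbation tends to zero uniformly, so the differences $V_k-V_N$ converge to the original one. □

**Corollary 2.** *Let $\Omega=(0,L)\times\omega$, where $\omega\subset\mathbb R^{d-1}$ is a bounded convex domain whose first positive Neumann eigenvalue is at least $2/\varepsilon^2$. If the data depend only on $t$ and $x_1$, then $V_k$ and $V_N$ are $|\omega|$ times their values on $(0,L)$. Hence, for all $d\ge1$ and $N>k\ge2$, there are problems with $V_N<V_k$.*

*Proof.* One inequality follows by constant extension. For the other, let $y$ be admissible on the cylinder. Almost every slice in the $x_1$-direction is admissible on the interval, with control $U^1=U(y)+\Delta'y$, where $\Delta'$ is the transverse Laplacian. As in Lemma 1, $b(y)\cdot\Delta'y=0$.

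Expand $y$ in products of Neumann eigenfunctions of $-\partial_1^2$ and $-\Delta'$, with eigenvalues $\lambda\ge0$ and $\lambda'\in\{0\}\cup[2,\infty)$. A coefficient $\hat y(t)$ satisfies $\lambda'\hat y(0)=0$. Its contribution to $\|U(y)\|_\tau^2-\|U^1\|_\tau^2$ is

$$\lambda'|\hat y(\tau)|^2+\lambda'(\lambda'+2\lambda-2)\int_0^\tau|\hat y|^2\ge0.$$

So $\mathcal F(y)$ is at least the integral of the costs of its slices. The last statement follows from Theorem 4. □

The reduction from $N$ to $k$ phases is thus exact for the uncontrolled flow and, locally, for the control problem, but it can fail for global minimizers. Our examples use targets which oscillate on the scale $\varepsilon$. We do not know whether ghosts can occur as $\varepsilon\downarrow0$ for data independent of $\varepsilon$, or for fixed weights in a fixed domain of dimension $d\ge2$.
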